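# Narrow Reductions to Bilinear Programs Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction of a nonconvex program to a bilinear program is *narrow* if it has the fewest complicating variables, i.e., variables whose fixation leaves a linear program. Hansen and Jaumard found narrow reductions of quadratic programs by duplication of variables, and left more general programs open. We show that the problem is algorithmically unsolvable when all exact reductions are allowed. No algorithm decides whether a compact set, given by a bilinear system with three complicating variables, has a reduction with two. For some fixed $n$, no algorithm decides whether the graph of a polynomial of degree four over the unit $n$-cube has a reduction with $n-1$ complicating variables. The number of additional variables in a narrow reduction has no computable bound. In contrast, the minimum is computable for graphs of quadratic and of monomial maps. For any polynomial map it can be attained to within one variable on each box that avoids a computable hypersurface.

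**Key words.** Polynomial program, bilinear program, complicating variables, reduction, undecidability.

## 1. Introduction

Consider a *polynomial program* with range constraints:

$$
\text{Problem }(P)\quad\begin{cases}\min f_0(x)\\ \text{subject to:}\\ f_i(x)\le 0\qquad i=1,2,\dots,m\\ x\in X,\end{cases}
$$

where $X\subset\mathbb R^n$ is a compact box with nonempty interior. Let $F=(f_0,\dots,f_m)$ and $\Gamma(F,X)=\{(x,F(x)):x\in X\}$. Consider also a *bilinear system*:

$$
\text{System }(B)\qquad A(s)\,y\le b(s),\qquad s\in\mathbb R^k,\quad y\in\mathbb R^p,
$$

where the entries of $A$ and $b$ are real affine functions of the *complicating variables* $s$. For fixed $s$, let $\Delta(s)$ be the projection of the polyhedron $(B)$ on the first $N$ coordinates of $y$. We call $(B)$ a *reduction* of $S\subset\mathbb R^N$ if $S=\bigcup_s\Delta(s)$. The least possible $k$ is denoted by $\kappa(S)$, and a reduction attaining it is *narrow*. A reduction of $\Gamma(F,X)$ turns $(P)$ into a bilinear program. Thus $\kappa$ measures the dimension left to be searched by decomposition methods such as those of Geoffrion [9] and Floudas and Visweswaran [8].

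Floudas, Aggarwal and Ciric [7] reduce polynomial programs by duplicating variables and naming products. Hansen and Jaumard [10] show that the narrowest reduction of a quadratic program by duplication is given by a maximum stable set of its co-occurrence graph. They obtain a lower bound for polynomial programs, and close by posing the problem of finding narrow reductions beyond the quadratic case. Berthold and Gleixner [4] compute a smallest set of *original* variables whose fixation linearizes a nonlinear program. These methods search a finite list of candidates determined by the nonzero terms. They ignore the values of the coefficients, as well as changes of variables. We allow every lifting, as is customary for linear and mixed-integer formulations (Yannakakis [19], Lubin, Vielma and Zadik [12]).

Our main result is that no algorithm finds narrow reductions. In Section 2 we relate $\kappa$ to the affine subspaces on which $F$ is affine. This gives $\kappa$ exactly for quadratic and monomial maps, and to within one on boxes avoiding a hypersurface. The remaining unit depends on whether a family of subspaces has a rational parametrization. In Section 3 we encode Diophantine equations into questions of that type. In Section 4 we deduce that it is undecidable whether *two* complicating variables suffice, even for a compact set presented with three. Section 5 extends undecidability to cubic maps, to feasible sets of quadratic programs and to a single quartic polynomial, with a fixed but large number of variables.

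The closest earlier work on the algebraic side is that of Denef [6]. He proved Hilbert's tenth problem undecidable over $\mathbb R(t)$, using multiplication on an elliptic curve and the ordering to recover integers. We borrow both ideas; see also Kim and Roush [11] and Moret-Bailly [14]. Those results concern a given function field with named generators. A reduction, however, chooses its own parameters, so our equations must be controlled in *every* rational function field containing their coefficients. A related difficulty is studied in positive characteristic by Tyrrell [18], using square conditions of Pasten [15] that resemble ours.

All reductions considered here are exact in the above sense. Approximate reformulations, and those preserving only the optimal value or the epigraph, are not covered by our lower bounds. Inputs of algorithms have rational coefficients, while reductions may have real ones.

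## 2. Almost Narrow Reductions

We use standard facts on semialgebraic sets, for which see [2] and [5]. In particular, by Tarski's theorem, first-order statements on real algebraic data are decidable, and first-order statements true over $\mathbb R$ remain true over any real closed field $\mathcal R\supset\mathbb R$.

An element of $\mathcal R$ is *bounded* if its absolute value is less than some real number, and *infinitesimal* if it is less than every positive one. Positive elements are *successive infinitesimals* if each is smaller than all positive elements of the field generated over $\mathbb R$ by the preceding ones. Such elements exist for suitable $\mathcal R$, and they are algebraically independent over $\mathbb R$.

LEMMA 1. *Let $k\ge1$ and let $S=\bigcup_{j=1}^J\bigcup_{s\in U_j}\Delta_j(s)$ be bounded. Assume that each $U_j\subset\mathbb R^k$ is bounded and semialgebraic, and that $\Delta_j(s)$ is the projection of a polyhedron whose coefficients are rational functions of $s$ without poles on $U_j$. Then $\kappa(S)\le k$, and a reduction can be constructed from these data.*

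*Proof.* Multiplying by squares of denominators makes the coefficients polynomial. After splitting, each $U_j$ is defined by polynomial equations and strict inequalities. An equation $g(s)=0$ is a linear constraint with zero coefficients for $y$. An inequality $g(s)>0$ is expressed by $g(s)y'=1$, $y'\ge0$. So we may assume that the $j$th polyhedron, $A_j(s)y^j\le b_j(s)$, is empty for $s\notin U_j$.

Let $\rho$ bound all coordinates on $S$ and on the $U_j$. Translate $U_j$ into the slab $|s_1-3j\rho|\le\rho$. Let $z^j$ be the first $N$ coordinates of $y^j$. As in disjunctive programming (Balas [1]), impose, for all $j$,

$$
\delta_j\ge0,\qquad \big(\rho^2-(s_1-3j\rho)^2\big)\delta_j\ge0,\qquad A_j(s)y^j\le\delta_jb_j(s),\qquad \|z^j\|_\infty\le\rho\delta_j,
$$

together with $\sum\delta_j=1$ and $z=\sum z^j$. The slabs are disjoint, so exactly one $\delta_j$ equals 1, and $z$ ranges over $S$. Finally, the product of a monomial in $s$ and another variable is obtained by a chain of bilinear equations $y''=s_iy'$. ∎

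An affine subspace of $\mathbb R^n$, or of $\mathcal R^n$, is a *flat* of $F$ if the restriction of $F$ to it is affine. Let $\alpha(x)$ be the largest dimension of a flat through $x$, and let $\alpha(F,X)=\min_{x\in X}\alpha(x)$. This number is computable by Tarski's theorem.

LEMMA 2. *Let $(B)$ be a reduction of $\Gamma(F,X)$. Let $x\in\mathcal R^n$ satisfy the range constraints and have algebraically independent coordinates over $\mathbb R$. Then $(x,F(x))\in\Delta(s)$ for some $s\in\mathcal R^k$. For any such $s$, the point $x$ lies on a flat $L$ defined over $K=\mathbb R(s)$, and*

$$n\le \operatorname{trdeg}_{\mathbb R}K+\dim L\le k+\dim L .$$

*Proof.* The reduction remains valid over $\mathcal R$, so $s$ exists. The affine hull of $\Delta(s)$ is defined over $K$. The equations of the graph of $F$ hold on a relatively open part of this hull, hence on all of it. Its projection $L$ is therefore a flat. A point of $L$ has transcendence degree at most $\dim L$ over $K$. ∎

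THEOREM 1. *Let $F$ be a polynomial map, $\kappa=\kappa(\Gamma(F,X))$ and $\alpha=\alpha(F,X)$.*

*(i) For every box $X$, $\kappa\ge n-\alpha$.*

*(ii) Equality holds if all components of $F$ have degree at most two, or if all are monomials.*

*(iii) From $F$ one can compute a nonzero polynomial $\Pi$ such that, if $\Pi$ has no zero in $X$, a reduction with $n-\alpha+1$ complicating variables exists and can be computed.*

*Proof.* We first show the lower bound. A limit of flats is a flat, so the set where $\alpha(x)\le\alpha$ is open. It thus contains an interior point of $X$. Add successive infinitesimals to the coordinates of that point and apply Lemma 2.

For a quadratic map, translates of flats are flats. It suffices to fix $n-\alpha$ linear forms defining the direction of a largest one.

For monomials, join two variables if they occur in the same monomial, and put a loop on each variable having an exponent at least 2. On a flat through a point with no zero coordinate, each monomial has at most one nonconstant factor. The nonconstant coordinates thus form a stable set, so $\alpha$ is at most the stability number. Fixing the variables outside a maximum stable set makes $F$ affine, and Lemma 1 gives (ii).

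We now show (iii). For each $i$ and each choice of $i$ coordinates $x'$, the pairs $(b,B)$ for which $x''=b+Bx'$ is a flat form an algebraic set. Partition these sets into finitely many smooth semialgebraic manifolds $V$. By the semialgebraic Sard theorem, the critical values of the maps

$$V\times\mathbb R^i\to\mathbb R^n,\qquad (b,B,x')\mapsto(x',b+Bx')$$

form a set of dimension less than $n$. Let $\Pi$ vanish on this set.

Each $x\in X$ lies on a flat of dimension $\alpha$ and is a regular value of the corresponding map. Hence $V$ contains a bounded semialgebraic set $W$ of dimension $d=n-\alpha$ whose flats cover a neighborhood of $x$. Finitely many such sets $W$ suffice to cover $X$.

By the primitive element theorem, a generic linear map to $\mathbb R^{d+1}$ is birational on each irreducible component of the Zariski closure of $W$. By induction on the dimension, $W$ is therefore a finite union of images of bounded semialgebraic subsets of $\mathbb R^{d+1}$ under rational maps without poles on them. On a flat, $F$ is affine with coefficients polynomial in $(b,B)$, so Lemma 1 applies with $k=d+1$.

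By transfer, some such reduction has real algebraic coefficients. It is found by enumerating candidates and testing each with Tarski's algorithm. ∎

By the monomial case, the stable set bounds of [10] cannot be improved by any reduction that represents each term separately. In general, the extra variable in (iii) is needed.

EXAMPLE 1. Let $F(t,u,v)=(t^2,\ u^2-(1+t^4)v^2)$. The flats of positive dimension are the lines on which $t$ is constant and $du/dv=\pm\sqrt{1+t^4}$. So $n-\alpha=2$. With two complicating variables, Lemma 2 would give a rational function field containing a nonconstant $t$ and $\sqrt{1+t^4}$. This is impossible, as the curve $w^2=1+t^4$ has genus one. Hence $\kappa=3$ on every box.

## 3. Integers in Rational Function Fields

By Matiyasevich's theorem [13], there are a nonrecursive set $\mathcal A\subset\mathbb N$ and an integer polynomial $\Theta_0(a,m_1,m_2,\dots)$ which has an integer zero exactly when $a\in\mathcal A$. Substitute $m_i=(\lambda_i-1)/2$, clear denominators, add the equations $\lambda_i^2+1=2\lambda_i'$, and take the sum of squares. After renaming the unknowns we obtain an integer polynomial $\Theta(a,\lambda_1,\dots,\lambda_e)$. It has a zero in odd integers if $a\in\mathcal A$, and no integer zero otherwise.

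We define a system $\Sigma_a$ with parameters $t$ and $h$. Put $t_1=t$ and $t_2=t+h$. For each $i\le e$ there are unknowns $\mu=\mu_i$ and $\nu$. For each $i$ and each $\varepsilon\in\{0,1\}$ there are eight further unknowns $c_j,\sigma_j,z_j$ $(j=1,2)$, $r$ and $r'$. Writing $b_j=\mu t_j+\varepsilon$, the equations are

$$\nu^2=1+\mu^4,\tag{1}$$

$$c_j^2+\sigma_j^2=1,\qquad (1+b_j^4)z_j^2=2(1+c_j^2),\tag{2}$$

$$c_2-c_1=-hz_1\sigma_1+h^2r,\qquad \sigma_2-\sigma_1=hz_1c_1+h^2r',\tag{3}$$

and the polynomial equation

$$(\mu_1\cdots\mu_e)^{\deg\Theta}\,\Theta(a,1/\mu_1,\dots,1/\mu_e)=0.\tag{4}$$

Let $\xi$ denote the vector of all unknowns.

PROPOSITION 1. *If $a\in\mathcal A$, then $\Sigma_a$ has a solution $\xi(t,h)$ in real rational functions without real poles, all bounded by 5 in absolute value on $\mathbb R^2$.*

*Proof.* Let $\lambda$ be an odd integer. The solution $g$ of $g'^2=1+g^4$, $g(0)=0$, $g'(0)=1$ is an odd elliptic function of order two, real near $0$ on the real axis. Modulo periods its zeros are $0$ and some $u_0\neq0$, and $g(u_0-u)=g(u)$. Since $-u_0$ is also a zero, $2u_0$ is a period. Hence $g(\lambda u)$ is also invariant under $u\mapsto u_0-u$, and equals $\varphi(g(u))$ for a real rational function $\varphi$. Differentiation gives

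$$(1+x^4)\varphi'(x)^2=\lambda^2(1+\varphi(x)^4).$$

Put $\mu=1/\lambda$, $\nu=\sqrt{1+\mu^4}$, $b=\mu t+\varepsilon$, $y=\varphi(b)$ and

$$c=\frac{1-y^2}{1+y^2},\qquad\sigma=\frac{2y}{1+y^2},\qquad z=c\sigma'-\sigma c'=\frac{2y'}{1+y^2}.$$

These are rational functions of $t$ without real poles. They satisfy $c'=-z\sigma$, $\sigma'=zc$, $c^2+\sigma^2=1$ and $(1+b^4)z^2=2(1+c^2)$. The last equation gives $|z|\le2$ and, after differentiation, $|z'|\le6$. So $|c''|$ and $|\sigma''|$ are at most 10.

Let $c_j,\sigma_j,z_j$ be the values of these functions at $t_j$, and define $r,r'$ by (3). The latter are rational functions without real poles, bounded by 5 by Taylor's formula. Doing this for each coordinate of an odd zero of $\Theta$ also satisfies (4). ∎

The converse uses three classical facts on a rational function field $K$ in finitely many variables over $\mathbb R$.

(a) A subfield of $K$ of transcendence degree one over $\mathbb R$ has the form $\mathbb R(\tau)$. This is the extended Lüroth theorem [17].

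(b) If $1+y^4$ is a square in $K$, then $y\in\mathbb R$, as in Example 1.

(c) If $(1+b^4)(1+y^4)$ is a square in $K$, then $b$ and $y$ are algebraically dependent. Indeed, the surface $w^2=(1+b^4)(1+y^4)$ is birational to a Kummer surface, which has a nonzero holomorphic 2-form [3]. It cannot be dominated by a projective space, which has none.

PROPOSITION 2. *Let $K\subset\mathcal R$ be a rational function field in finitely many variables over $\mathbb R$. Let $t,h\in K$, with $t$ a positive infinitesimal and $0<h<t^l$ for all $l$. If $\Sigma_a$ has a solution in bounded elements of $K$, then each $\mu_i$ is the reciprocal of an integer, and so $a\in\mathcal A$.*

*Proof.* Fix $i$ and $\varepsilon$. By (1) and (b), $\mu$ is real.

We first show that $c_j,\sigma_j,z_j$ are algebraic over $\mathbb R(t_j)$. This is clear if $c_j=-1$. Otherwise put $y_j=\sigma_j/(1+c_j)$. Then $c_j,\sigma_j\in\mathbb R(y_j)$, and (2) gives

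$$(1+b_j^4)(1+y_j^4)=\big(\tfrac12z_j(1+y_j^2)(1+b_j^4)\big)^2.\tag{5}$$

If $\mu=0$, then $y_j$ is real by (b). If $\mu\ne0$, then $y_j$ is algebraic over $\mathbb R(t_j)$ by (c). The claim follows.

We next derive a differential equation. An element of $\mathcal R$ algebraic over $\mathbb R(t_j)$ is the value at $t_j$ of a unique germ at $0^+$ of a semialgebraic function. The absolute value of a nonzero germ lies between $t^l$ and $t^{-l}$ for some $l$. Write $c_1=c(t)$, $\sigma_1=\sigma(t)$, $z_1=z(t)$ and $c_2=\tilde c(t+h)$. Taylor's formula and (3) give

$$\tilde c(t)-c(t)+h\big(\tilde c'(t)+z(t)\sigma(t)\big)=h^2\rho,$$

with $|\rho|\le t^{-l}$ for some $l$. Since $h$ is smaller than every power of $t$, we get first $\tilde c=c$ and then $c'=-z\sigma$. In the same way $\sigma'=zc$.

By (2), $z\ne0$. Hence $c\neq-1$, and $y=y_1$ satisfies $y'=z(1+y^2)/2\ne0$. So $y$ is not real, and $\mu\ne0$. With $\lambda=1/\mu$ and $b=b_1$, equation (5) becomes

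$$\frac{dy^2}{1+y^4}=\lambda^2\,\frac{db^2}{1+b^4}.\tag{6}$$

We now show that $\lambda$ is an integer. By (a), $t$ and the two functions $y$ obtained for $\varepsilon=0,1$ generate a field $\mathbb R(\tau)$. Let $d$ be the degree of $t$ as a function of $\tau$.

Write the curve $w^2=1+x^4$ as $\mathcal E=\mathbb C/\Lambda$, with $du=dx/w$ and the origin at a point where $w=0$. Then $x$ is an even function of degree two, branched over the four roots of $1+x^4$. Let $\mathcal C$ be the smooth projective curve with function field $\mathbb C(\tau,\sqrt{1+b^4})$, and let $\iota$ be its involution over the $\tau$-line. By (6) there are nonconstant maps $\pi,\pi':\mathcal C\to\mathcal E$ with

$$x\circ\pi=b,\qquad x\circ\pi'=y,\qquad \pi\circ\iota=-\pi,\qquad \pi'^*du=\lambda\,\pi^*du .$$

The periods of $\pi^*du$ form a subgroup $\Lambda'$ of finite index in $\Lambda$, and $\lambda\Lambda'\subset\Lambda$. As $\lambda$ is real, it is rational. Let $m$ be its denominator in lowest terms. Then $\Lambda'\subset m\Lambda$, so $\pi=m\pi_0$ for a holomorphic map $\pi_0:\mathcal C\to\mathcal E$.

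The map $\pi_0\circ\iota+\pi_0$ takes $m$-torsion values, so it is constant. After translating $\pi_0$ we have $\pi_0\circ\iota=-\pi_0$ and $\pi=m\pi_0+T$, with $2T=0$. Hence $b=\psi(\beta)$, where $\beta=x\circ\pi_0\in\mathbb C(\tau)$ and the rational function $\psi$ is defined by $\psi(x(u))=x(mu+T)$.

The function $\psi$ has degree $m^2$ and is ramified only over the roots of $1+x^4$. By the Riemann–Hurwitz formula these roots have $2m^2+2$ preimages under $\psi$. They therefore have at most $(2m^2+2)d/m^2$ preimages under $b$.

Assume $m\ge2$, so that this number is at most $5d/2$. No two roots of $1+x^4$ differ by 1. The cases $\varepsilon=0$ and $\varepsilon=1$ thus give eight distinct values of $t$ with at most $5d$ preimages in all. But the Riemann–Hurwitz formula requires at least $8d-(2d-2)$, a contradiction. So $m=1$, and (4) gives an integer zero of $\Theta$. ∎

Comparing areas gives $\deg\pi'=\lambda^2\deg\pi$. We record for later use that

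$$\deg_\tau y=\lambda^2d\ge\lambda^2.\tag{7}$$

## 4. Reductions with Two Complicating Variables

THEOREM 2. *From $a\in\mathbb N$ one can compute a bilinear system with rational coefficients and three complicating variables, which is a reduction of a compact set $S_a$, such that $\kappa(S_a)=2$ if $a\in\mathcal A$ and $\kappa(S_a)=3$ otherwise. Hence it is undecidable whether two complicating variables suffice.*

The set $S_a$ is obtained by removing two thin tubes that run along the graph of a map $q$. A polytope passing between them must have a face along which a combination of the components of $q$ factors. Such a factorization will be a solution of $\Sigma_a$.

*Proof.* We begin with the construction. Let $D$ be at least the degree of $\Sigma_a$ in $(t,h,\xi)$. Let $v=(v_0,\dots,v_N)$ list the monomials of degree at most $D$ in $(t,h,\xi)$, with $v_0=1$, $v_1=t$ and $v_2=h$. The equations of $\Sigma_a$ and the product relations between monomials can be written as homogeneous quadratic equations in $v$. They define a rational linear space $\mathcal D$ of symmetric matrices with the following property: if $v_0=1$, then $vv^T\in\mathcal D$ exactly when $v$ is the monomial vector of a solution.

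If $T_{00}=0$ for all $T\in\mathcal D$, then $a\notin\mathcal A$ and we output the graph of Example 1. Otherwise choose a rational basis of $\mathcal D$ in which one matrix has $T_{00}=1$ and the others have $T_{00}=0$.

Take variables $x=(x_0,x_*,x_{ij})$ and $y=(y_0,y_{ij})$, with $0\le i,j\le N$, and put

$$A_v(x)=v_0x_0+\sum_{i,j}v_ix_{ij}-v_2,\qquad B_v(y)=\sum_{i,j}v_jy_{ij}.$$

Unit vectors are denoted by $e_i$. Let $q=(q_1,\dots,q_m)$ list the following products:

- $y_0A_v(x)$ for $v=e_0+te_1$, which is $q_1$, and for $v=e_2,\dots,e_N$;
- $x_0B_v(y)$ for $v=e_0,\dots,e_N$;
- $\big(\sum T_{ij}x_{ij}\big)\big(\sum y_{ij}\big)$ for $T$ in the basis of $\mathcal D$, the one with $T_{00}=1$ being $q_2$;
- $x_{ij}y_{kl}$ for $(i,j)\ne(k,l)$.

For fixed $t$, the linear combinations of these products are exactly the polynomials

$$\ell\cdot q=y_0A_v(x)+x_0B_{v'}(y)+\sum M_{ij,kl}\,x_{ij}y_{kl},\qquad v_1=tv_0,\quad (M_{ij,ij})_{i,j}\in\mathcal D.\tag{8}$$

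Here $\ell_1=v_0$ and $\ell_2=M_{00,00}$, and $v_2,\dots,v_N$ are also entries of $\ell$. The vector $\ell$ is a linear function of $(v,v',M)$ that does not depend on $t$. Put $C=5^D$. We can thus compute a rational $\delta>0$ such that $\delta\|\ell\|_1\le1/2$ whenever all entries of $v,v',M$ are at most $C^2$ in absolute value.

The coordinates of $S_a$ are $t,t',\eta,x,y_*,y_{ij}$ and $w\in\mathbb R^m$. The symbol $y_0$ is not a coordinate, but stands for $y_*/x_*$. The ranges are

$$t,\eta\in[0,1],\quad |x_0|\le\tfrac12,\quad |x_{ij}|\le\frac1{2C(N+1)^2},\quad 1\le x_*\le2,\quad |y_*|,|y_{ij}|\le1,$$

and $\|w\|_\infty$ is bounded by a constant exceeding all values of $\|q\|_\infty$. With $\omega=w-q$, the remaining constraints are

$$t'=t^2,\qquad \|\omega-\eta e_j\|_\infty\ge\delta\eta\quad(j=1,2).\tag{9}$$

Each $q_i$ is a linear form in the coordinates $y_*,y_{ij}$, multiplied by a factor that depends on $(t,x)$ and is affine or linear-fractional in $x$. Fixing $t$ and the value of this factor imposes a linear constraint on $x$ and makes $\omega_i$ linear. Each inequality in (9) is a finite disjunction of inequalities involving a single $\omega_i$. So Lemma 1 gives a reduction with three complicating variables, namely $t$ and one factor for each $j$.

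*We first show that two complicating variables suffice if $a\in\mathcal A$.* The points at which the same index $i$ ensures both inequalities (9) are covered by fixing $t$ and one factor. At any other point of $S_a$, the vector $\omega$ is within $\delta\eta$ of $0$ or of $\eta(e_1+e_2)$.

For $t\in[0,1]$ and $|h|\le1$, let $v=v(t,h)$ be the monomial vector of the solution in Proposition 1. Take $v'=v$ and $M_{ij,kl}=v_iv_l$ in (8). Then $\ell_1=\ell_2=1$ and

$$\ell\cdot q=A_v(x)\big(y_0+B_v(y)\big)+hB_v(y).$$

So $\ell\cdot\omega$ is linear on the hyperplane $A_v(x)=0$. For fixed $(t,h)$, consider the two polytopes defined by the ranges, the values of $t$ and $t'$, the equation $A_v(x)=0$, and one of the inequalities

$$\ell\cdot\omega\le\eta/2,\qquad \ell\cdot\omega\ge3\eta/2 .$$

Both lie in $S_a$, since a point violating an inequality of (9) has $|\ell\cdot\omega-\eta|<\eta/2$. They contain all remaining points with the given $t$ and with $A_v(x)=0$.

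For any $(t,x)$ in the ranges, $A_{v(t,h)}(x)$ is continuous in $h$, nonnegative at $h=-1$ and nonpositive at $h=1$. Hence every remaining point is covered for some $h$. Lemma 1 gives $\kappa(S_a)\le2$.

*We now show that a reduction with $k\le2$ has $k=2$ and forces $a\in\mathcal A$.* The polytopes $\Delta(s)$ have a bounded number of vertices. List them lexicographically, repeating the last one to obtain tuples of a fixed length. These tuples form a bounded semialgebraic set $W$ with $\dim W\le k$, and so $\dim(\overline W\setminus W)\le1$. The convex hull of any tuple in $\overline W$ lies in $S_a$. The coordinate $t$ is constant on it, because $t'=t^2$.

Let $P\in S_a$ have $\eta=0$ and $\omega=0$. We claim that $P$ lies in the convex hull $\Delta$ of a tuple of $\overline W$ such that

$$\|D\omega(P)d-e_j\|_\infty\ge\delta\qquad(j=1,2)\tag{10}$$

for every direction $d$ parallel to the smallest face of $\Delta$ containing $P$.

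To see this, let $P_n$ be the point $P$ with $\eta$ changed to $\eta_n>0$, where $\eta_n\to0$. Then $P_n\in S_a$, so $P_n\in\Delta(s_n)$ for some $s_n$. Passing to a subsequence, the vertex tuples converge, which defines $\Delta$. Given $d$, choose $\theta>0$ with $P\pm\theta d\in\Delta$. The $\eta$-coordinate of $d$ is then zero. Choose $P_n'\in\Delta(s_n)$ tending to $P+\theta d$. For large $n$ the point

$$P_n+\frac{\eta_n}{\theta}(P_n'-P_n)=P_n+\eta_n(d+o(1))$$

lies in $\Delta(s_n)$. There $\omega=\eta_n(D\omega(P)d+o(1))$ and $\eta=\eta_n(1+o(1))$. So (9) yields (10) in the limit.

The claim is a first-order statement, and thus holds over $\mathcal R$. Apply it to a point $P$ at which $t$, $x_0$, $x_*-1$, the $x_{ij}$, $y_0$ and the $y_{ij}$ are successive infinitesimals, in this order. If the tuple obtained is in $W$, it is the vertex list of some $\Delta(s)$, and its coordinates lie in $K=\mathbb R(s)$. Otherwise let $K$ be the field generated by its coordinates, which has transcendence degree at most one. In both cases $t\in K$, and the affine hull $Z$ of the smallest face containing $P$ is defined over $K$. The coordinates $t,t',\eta$ are constant on $Z$, and we keep them fixed from now on.

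Let $I$ be the $\mathcal R$-space of affine functions vanishing on $Z$. It has a basis with coefficients in $K$. Let $\mathbf x,\mathbf y$ be indeterminates corresponding to $x,y$. Substituting $w=q(t,\mathbf x,\mathbf y)$ and $y_*=\mathbf x_*\mathbf y_0$ in an element of $I$ gives a polynomial vanishing at $(x,y)$. This polynomial is the sum of an expression (8) and an affine function of $\mathbf x$, the $\mathbf y_{ij}$ and $\mathbf x_*\mathbf y_0$. In particular it has degree at most one in $\mathbf x$ and at most one in $\mathbf y$.

By (10), the linear space $D\omega(P)(Z-P)$ misses the open cube of center $e_j$ and radius $\delta$. By separation, there is a vector $\ell^j$ orthogonal to this space with $\|\ell^j\|_1=1$ and $\ell^j_j\ge\delta$. For all but at most two real numbers $\gamma$, the bounded vector $\ell=\ell^1+\gamma\ell^2$ has neither $\ell_1$ nor $\ell_2$ infinitesimal. Fix such an $\ell$.

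The function $P'\mapsto\ell\cdot D\omega(P)(P'-P)$ belongs to $I$. Its polynomial $\phi$ contains the expression (8) for this $\ell$, so $\phi\ne0$. Moreover, the gradient of $\phi$ vanishes at $(x,y)$, since the substitution parametrizes the set $\omega=0$.

Consider the prime ideal of polynomials in $K[\mathbf x,\mathbf y]$ vanishing at $(x,y)$. It is nonzero, because $\phi$ is an $\mathcal R$-linear combination of its elements. Since $t$ and the coordinates of $(x,y)$ are algebraically independent over $\mathbb R$, its height is at most $\operatorname{trdeg}_{\mathbb R}K-1$. It follows that $k=2$, that $K=\mathbb R(s_1,s_2)$ is a rational function field, and that the ideal is generated by one irreducible polynomial $G$.

Thus $\phi=GH$ with $H\in\mathcal R[\mathbf x,\mathbf y]$. The gradient of $G$ is nonzero at $(x,y)$, as a nonzero partial derivative of $G$ is not a multiple of $G$. Hence $H(x,y)=0$. By the degree bounds on $\phi$,

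$$\phi=A(\mathbf x)B(\mathbf y),$$

where $A$ and $B$ are affine, $A(x)=B(y)=0$, and one of them is proportional to $G$.

It remains to compare coefficients with (8). That of $\mathbf x_0\mathbf y_0$ is $v_0=\ell_1\ne0$, so we may scale $B$ to have coefficient 1 at $\mathbf y_0$. Then $A=A_v+\gamma'\mathbf x_*$ for some $\gamma'$. The terms $\mathbf x_0\mathbf y_{ij}$ show that $B$ has coefficient $v_j'/v_0$ at $\mathbf y_{ij}$. Therefore

$$M_{ij,ij}=v_iv_j'/v_0,\qquad v_0'=\ell_2\ne0 .$$

As $\phi$ has no term $\mathbf x_*\mathbf y_{00}$, we get $\gamma'=0$.

The matrices of $\mathcal D$ are symmetric, so $v/v_0=v'/v_0'$. Call this vector $\hat v$. It satisfies $\hat v\hat v^T\in\mathcal D$, $\hat v_0=1$ and $\hat v_1=t$. It is bounded, because $\ell$ is bounded and $\ell_1$ is not infinitesimal. Its entries are ratios of coefficients of $A$, and also of $B$, so they lie in $K$. Finally, $A(x)=0$ reads

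$$h:=\hat v_2=x_0+\sum_{i,j}\hat v_ix_{ij}.$$

Hence $x_0/2<h<2x_0$, and $0<h<t^l$ for all $l$. Proposition 2 gives $a\in\mathcal A$. ∎

## 5. Extensions

### 5.1. POLYNOMIAL AND QUADRATIC PROGRAMS

The constraints (9) are disjunctive. Undecidability persists without disjunctions if the number of complicating variables is a larger constant. Note that $\kappa(\Gamma(F,X))\le n$ always holds, by Lemma 1.

THEOREM 3. *In each of the following cases there is a fixed $n$, and a map $F_a$ with integer coefficients computable from $a$, such that $\kappa(\Gamma(F_a,[0,1]^n))$ equals $n-1$ if $a\in\mathcal A$ and $n$ otherwise:*

*(i) $F_a$ has degree three, and its graph is the feasible set of a quadratic program;*

*(ii) $F_a$ is a single polynomial of degree four.*

*Proof.* Let $n_0$ be the length of $\xi$. Add to $\Sigma_a$ four unknowns $\zeta$ and the equation $|\xi|^2+|\zeta|^2=25n_0$. Replace $t,h$ by unknowns $\theta_1,\theta_2$, homogenize with $\theta_0$, and add the equations $\theta_1=t\theta_0$ and $\theta_2=h\theta_0$. Over an ordered field, every nonzero solution has $\theta_0\ne0$, and $\xi/\theta_0$ is bounded.

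Fix $D\ge2$ at least as large as the degrees of these equations. Index $u\in\mathbb R^M$ by the monomials of degree $D$ in all unknowns, with $u_0$ corresponding to $\theta_0^D$. Multiply each equation by all monomials that raise its degree to $2D$, and add the quadratic binomials defining the Veronese variety. This gives quadratic forms $Q_l(t,h;u)$ with coefficients affine in $(t,h)$. Their common zeros are the multiples of the monomial vectors of solutions. These zeros contain no two-dimensional linear space, as a Veronese variety with $D\ge2$ contains no line. The number $M$ and the number of forms can be taken independent of $a$.

For (i), let $n=M+2$ and

$$F_a(t,h,u)=(t^2,\ h^2,\ tu,\ hu,\ Q_1,\ Q_2,\dots).$$

With $u'=tu$ and $u''=hu$, each $Q_l$ is a quadratic form $\tilde Q_l(u,u',u'')$. So the graph is defined by quadratic equations and ranges. A line is a flat exactly when its direction is $(0,0,d)$ with all $Q_l(t,h;d)=0$. Thus flats have dimension at most one.

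We first show that $n-1$ variables suffice if $a\in\mathcal A$. For the solution of Proposition 1, $25n_0-|\xi|^2$ is a nonnegative rational function of two real variables. It is therefore a sum of four squares of rational functions (Hilbert's theorem; see Pfister [16]). Clearing denominators gives a polynomial vector $d(t,h)$, with coprime entries, on which all $Q_l$ vanish.

Its entries have finitely many common zeros. Away from them $d_0\ne0$, and $\hat d=d/d_0$ is bounded on $[0,1]^2$. At each of them in this square, define $\hat d$ as one of its limit values. Write $u=\bar u+u_0\hat d$, so that $\bar u_0=0$. When the $n-1$ quantities $t,h,\bar u$ are fixed, $F_a$ is affine in $u_0$. Lemma 1 applies.

Conversely, apply Lemma 2 at a point where $t$, $h$ and the entries of $u$ are successive infinitesimals. It gives $k\ge n-1$. If $k=n-1$, then $K=\mathbb R(s)$ is a rational function field and $L$ is a line defined over $K$. The coordinates $t,h$ are constant on $L$, so they lie in $K$. The direction of $L$ gives a bounded solution of $\Sigma_a$ in $K$. By Proposition 2, $a\in\mathcal A$.

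For (ii), regard $u'$, $u''$ and new variables $w_l$ as independent, and let

$$F_a=t^2+h^2+|u'-tu|^2+|u''-hu|^2+\sum_l\big(w_l-\tilde Q_l(u,u',u'')\big)^2 .$$

A sum of squares of polynomials is affine on a line only if each of them is constant there. So a line is a flat exactly when $t,h$ are constant on it, its $u$-direction $d$ annihilates all $Q_l(t,h;\cdot)$, and its other directions are those which keep the squared expressions constant. The latter depend linearly on $d$. The lower bound therefore follows as before. For the upper bound, fix $t,h,\bar u$ and the values of $u'-tu$, $u''-hu$ and $w_l-\tilde Q_l$. These are $n-1$ quantities. They make $F_a$ constant and every variable affine in $u_0$. ∎

By Theorem 1(ii), degree three is the least degree for which $\kappa(\Gamma(F,X))$ is not computable.

### 5.2. THE LENGTH OF NARROW REDUCTIONS

Hansen and Jaumard [10, Example 3] save one complicating variable at the cost of one additional variable. In general this cost has no computable bound.

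COROLLARY 1. *For either family in Theorem 3, there is no computable function $g$ such that the graph of each $F_a$ has a narrow reduction with at most $g(a)$ variables.*

*Proof.* Let $a\in\mathcal A$, and consider a narrow reduction with $p$ noncomplicating variables. By Cramer's rule, the line $L$ in the proof of Theorem 3 has a direction whose entries are polynomials in $s$ of degree at most $p$.

Each function $y=\sigma_1/(1+c_1)$ of Proposition 2 is a ratio of linear forms in these entries. It thus has degree at most $p$ in $s$. Restricting to a generic line in $s$-space and using (7) gives $\lambda_i^2\le p$ for all $i$. So $\Theta(a,\cdot)$ has an integer zero with all $\lambda_i^2\le p$. A computable bound on $p$ would make $\mathcal A$ recursive. ∎

### 5.3. REDUCTIONS BY SUBSTITUTION

In practice, complicating variables are usually explicit functions of the original ones. Call a reduction of $\Gamma(F,X)$ a *reduction by substitution* if there is a rational map $\psi$ with $(x,F(x))\in\Delta(\psi(x))$ for all $x\in X$ outside a hypersurface. For this class, even approximation fails.

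COROLLARY 2. *No algorithm computes, to within an additive constant, the least number of complicating variables in a reduction by substitution of a cubic map over the unit cube.*

*Proof.* Take $r$ copies of the map in Theorem 3(i), with the same $t,h$ and separate blocks $u^1,\dots,u^r$. Then $n=2+rM$. If $a\in\mathcal A$, fixing $t,h,\bar u^1,\dots,\bar u^r$ gives a reduction with $n-r$ complicating variables. It is by substitution, since these quantities are rational functions of $x$ and Lemma 1 only translates them.

Conversely, let a reduction by substitution have $k<n$. Apply Lemma 2 with $x=(t,h,\dots)$ a vector of successive infinitesimals and $s=\psi(x)$. The flat $L$ has positive dimension and is defined over the rational function field $\mathbb R(x)$. A nonzero block of one of its directions gives a bounded solution of $\Sigma_a$ in this field, so $a\in\mathcal A$. The minimum is thus at most $n-r$ if $a\in\mathcal A$ and equals $n$ otherwise, and $r$ is arbitrary. ∎

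Two questions are left open. We do not know whether it is decidable that a single complicating variable suffices. Nor do we know whether $\kappa$ can be computed to within one on boxes that meet the hypersurface of Theorem 1(iii).

## References

1. Balas, E. (1979), Disjunctive Programming, *Annals of Discrete Mathematics* **5**, 3–51.
2. Basu, S., R. Pollack, and M.-F. Roy (2006), *Algorithms in Real Algebraic Geometry*, 2nd ed., Berlin: Springer.
3. Beauville, A. (1996), *Complex Algebraic Surfaces*, 2nd ed., Cambridge University Press.
4. Berthold, T. and A. M. Gleixner (2014), Undercover: A Primal MINLP Heuristic Exploring a Largest Sub-MIP, *Mathematical Programming* **144**, 315–346.
5. Bochnak, J., M. Coste, and M.-F. Roy (1998), *Real Algebraic Geometry*, Berlin: Springer.
6. Denef, J. (1978), The Diophantine Problem for Polynomial Rings and Fields of Rational Functions, *Transactions of the American Mathematical Society* **242**, 391–399.
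7. Floudas, C. A., A. Aggarwal, and A. R. Ciric (1989), Global Optimum Search for Nonconvex NLP and MINLP Problems, *Computers and Chemical Engineering* **13**, 1117–1132.
8. Floudas, C. A. and V. Visweswaran (1990), A Global Optimization Algorithm (GOP) for Certain Classes of Nonconvex NLPs – I. Theory, *Computers and Chemical Engineering* **14**, 1397–1417.
9. Geoffrion, A. M. (1972), Generalized Benders Decomposition, *Journal of Optimization Theory and Applications* **10**, 237–260.
10. Hansen, P. and B. Jaumard (1992), Reduction of Indefinite Quadratic Programs to Bilinear Programs, *Journal of Global Optimization* **2**, 41–60.
11. Kim, K. H. and F. W. Roush (1992), Diophantine Undecidability of $\mathbb C(t_1,t_2)$, *Journal of Algebra* **150**, 35–44.
12. Lubin, M., J. P. Vielma, and I. Zadik (2022), Mixed-Integer Convex Representability, *Mathematics of Operations Research* **47**, 720–749.
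13. Matiyasevich, Yu. V. (1993), *Hilbert's Tenth Problem*, Cambridge: MIT Press.
14. Moret-Bailly, L. (2005), Elliptic Curves and Hilbert's Tenth Problem for Algebraic Function Fields over Real and $p$-adic Fields, *Journal für die reine und angewandte Mathematik* **587**, 77–143.
15. Pasten, H. (2017), Definability of Frobenius Orbits and a Result on Rational Distance Sets, *Monatshefte für Mathematik* **182**, 99–126.
16. Pfister, A. (1967), Zur Darstellung definiter Funktionen als Summe von Quadraten, *Inventiones Mathematicae* **4**, 229–237.
17. Schinzel, A. (2000), *Polynomials with Special Regard to Reducibility*, Cambridge University Press.
18. Tyrrell, B. (2019), A Note on Hilbert's "Geometric" Tenth Problem, arXiv:1909.09537.
19. Yannakakis, M. (1991), Expressing Combinatorial Optimization Problems by Linear Programs, *Journal of Computer and System Sciences* **43**, 441–466.
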